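# Diagonalisation SGD Revisited: A Short Correctness Proof via the Softplus Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diagonalisation Stochastic Gradient Descent (DSGD) minimises the expected value of a discontinuous program by differentiating ever sharper smoothings of it. Wagner, Khajwal and Ong (2024) proved that, almost surely, a run which stays in the parameter space accumulates at a stationary point of the unsmoothed objective. We give a short, self-contained proof of this theorem. Its hardest ingredient is a variance bound governed by the nesting depth of if-statements, which we reduce to one pointwise inequality between the sigmoid and its antiderivative. We also remove the need to prove Lipschitz smoothness of the unsmoothed objective, by measuring progress with one fixed smoothing.

## 1 INTRODUCTION

This paper concerns the minimisation of an expectation

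$$g(\theta)=\mathbb E_{s\sim\mathcal D}\big[f(\phi_\theta(s))\big],$$

where $\phi_\theta$ is a change of variables and $f$ is computed by a program with if-statements. Variational inference for probabilistic programs leads to objectives of this kind.

**Gradient Based Optimisation.** The reparameterisation estimator $\nabla_\theta f(\phi_\theta(s))$ does not see the jumps of $f$, so it can be biased (Lee et al., 2018).

**Example 1.1.** Let $f$ be computed by $H\equiv(\mathbf{if}\ z<0\ \mathbf{then}\ 0\ \mathbf{else}\ 1)$, let $\phi_\theta(s)=s+\theta$, and let $\mathcal D$ be the standard normal density $\mathcal N$. The estimator is almost surely zero, whereas $g'(\theta)=\mathcal N(\theta)>0$.

**Smoothing and Diagonalisation.** Khajwal et al. (2023) replace each if-statement by a sigmoid of width $\eta$. DSGD lets $\eta$ tend to zero during the run. The main theorem of Wagner et al. (2024, Section 5.3) says that this is correct for step sizes $\gamma_k\asymp1/k$ and widths $\eta_k\asymp k^{-1/\ell+\epsilon}$, where $\ell$ is the nesting depth of the guards.

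The difficulty lies in the variance. The chain rule bounds the second moment of the estimator by $O(\eta^{-2\ell})$, but to allow every small $\epsilon>0$ the argument needs $O(\eta^{-\ell})$.

**Contributions.** We reprove the theorem from textbook analysis, with three simplifications.

1. *Variance.* The original proof first bounds derivatives pointwise by a separate induction. It then integrates by parts in two places, each producing three terms to estimate. We instead dominate the derivatives of a sigmoid by the Laplacian of a softplus (Lemma 5.3). After moving that Laplacian onto a weight, only the *size* of the softplus matters. No pointwise rate for derivatives is needed.
2. *Descent.* We use one fixed smoothed objective as the Lyapunov function. Lipschitz smoothness of $g$ is then no longer a pre-condition, and the estimates on second derivatives of the transformed density disappear with it.
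3. *Integrability.* All remaining dependence on $\theta$ is dominated by an explicit weight on $\mathbb R^n$ (Lemma 5.1). Uniform convergence becomes dominated convergence, and we never integrate by parts against the density.

The argument needs neither a convex parameter space nor a support that is a product of lines and half-lines. Both occur in the original proofs.

The theorem was printed for all $\epsilon>0$. The restriction $\epsilon<1/\ell$, which just says that $\eta_k\to0$, is implicit there. We prove the theorem on this whole range and show that it is false outside it.

**Related Work.** Wagner et al. (2024) is the closest work, and we are not aware of a later proof of their theorem. The thesis of Wagner (2023) gives a longer account of this line of research. We keep their setting, their division into a descent statement and its pre-conditions, and their use of the transformed density. The idea of controlling squared first derivatives together with absolute second derivatives is also theirs.

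Applying the Laplacian to a smooth convex approximation of $\max(x,0)$ is the device behind Kato's inequality (Kato, 1972; Brezis and Ponce, 2004), and Lemma 5.3 is a variant of it. Related composition estimates for functions with integrable or measure-valued Hessian are due to Bourdaud (1991) and Savaré and Tomarelli (1998).

Stochastic descent along a sequence of approximations goes back at least to Gupal and Norkin (1977). Recently, Miasojedow and Zakrzewski (2026) analysed a zeroth-order scheme of this type, based on convolution, by tracking the changing smoothed objective. Our descent argument is a standard drift argument (cf. Robbins and Siegmund, 1971). Replacing a Lyapunov function by a smooth approximant is also classical (cf. Wilson, 1969). None of these results is invoked in our proofs.

## 2 PROBLEM SETUP

We use the setting of Wagner et al. (2024). Let $\mathrm{Op}$ consist of the smooth functions $\mathbb R^k\to\mathbb R$ whose partial derivatives of every order, including order zero, are polynomially bounded. This class is closed under composition. *Expressions* are generated by

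$$\mathrm{Expr}\ni F::=z_j\mid f(F,\dots,F)\mid\mathbf{if}\ F<0\ \mathbf{then}\ F\ \mathbf{else}\ F,$$

with $1\le j\le n$ and $f\in\mathrm{Op}$. Evaluating $F$ in the usual way gives a measurable function $[\![F]\!]:\mathbb R^n\to\mathbb R$.

**Depth and Safety.** Variables have depth $d=0$, and $f(F_1,\dots,F_k)$ has the largest depth of its arguments. A conditional with guard $G$ and branches $A,B$ has depth $\max\{d(G)+1,d(A),d(B)\}$. We write $\mathrm{Expr}_\ell$ for the expressions of depth at most $\ell$. *Safe* guards and expressions are generated by

$$\begin{aligned}
\mathrm{SGuard}\ni G&::=f(z_{i_1},\dots,z_{i_k})\mid\mathbf{if}\ G<0\ \mathbf{then}\ G\ \mathbf{else}\ G,\\
\mathrm{SExpr}\ni S&::=z_j\mid f(S,\dots,S)\mid\mathbf{if}\ G<0\ \mathbf{then}\ S\ \mathbf{else}\ S.
\end{aligned}$$

In an *atomic guard* $f(z_{i_1},\dots,z_{i_k})$, the indices must be distinct and $f$ must be non-zero almost everywhere.

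**Problem Statement.** Given $F\in\mathrm{Expr}$, we seek stationary points of

$$g(\theta):=\mathbb E_{s\sim\mathcal D}\big[[\![F]\!](\phi_\theta(s))\big],\qquad\theta\in\Theta.$$

Decay is measured by the weights

$$w_N(z):=(1+\|z\|^2)^{-N},\qquad N\in\mathbb N.$$

Every partial derivative of $w_N$ is $O(w_N)$. The following hypotheses of the original theorem are in force throughout.

**Assumption 2.1.**

1. $\mathcal D$ is a probability density on a measurable set $\mathbb S\subseteq\mathbb R^n$ with null boundary. In the interior of $\mathbb S$ it is smooth, and it and its partial derivatives are $O(w_N)$ for every $N$.
2. $\Theta\subseteq\mathbb R^m$ is compact.
3. The map $(\theta,s)\mapsto\phi_\theta(s)$ and its partial derivatives are polynomially bounded, and each $\phi_\theta:\mathbb S\to\mathbb S$ is a diffeomorphism.
4. The Jacobian matrix $J$ of $\phi_\theta(s)$ with respect to $s$ satisfies $\inf_{\Theta\times\mathbb S}|\det J|>0$.

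**Conventions.** By invariance of domain, $\phi_\theta$ maps the interior of $\mathbb S$ onto itself. Discarding a null set, we may therefore assume that $\mathbb S$ is open.

Differentiation on a compact set also needs a convention. We regard $\phi$ as smooth, with polynomial bounds, for $\theta$ near $\Theta$. We take $\Theta$ to be the closure of its interior, and define $\nabla g$ on the boundary by continuity. This covers any compact set near which the hypotheses hold: enlarging it to a finite union of closed balls only strengthens the theorem. Appendix C.3 shows that two other natural conventions give the same result.

## 3 SMOOTHING

The *sigmoid* and the *softplus* are

$$\sigma(x):=\frac1{1+e^{-x}},\qquad\zeta(x):=\log(1+e^x).$$

They satisfy $\zeta'=\sigma$, $\sigma'=\sigma(1-\sigma)$ and $0\le\zeta(x)\le1+|x|$. In particular, both lie in $\mathrm{Op}$.

For an *accuracy coefficient* $\eta>0$, the smoothing $[\![F]\!]_\eta$ treats variables and primitives as before, and conditionals by

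$$[\![\mathbf{if}\ G<0\ \mathbf{then}\ A\ \mathbf{else}\ B]\!]_\eta:=(1-\sigma\circ v)\,[\![A]\!]_\eta+(\sigma\circ v)\,[\![B]\!]_\eta,\qquad v:=[\![G]\!]_\eta/\eta.\tag{1}$$

We also put $[\![F]\!]_0:=[\![F]\!]$. Structural induction gives the following facts (Appendix A).

**Lemma 3.1.** *Let $F\in\mathrm{Expr}$.*

1. *There is a polynomial $p$ with $|[\![F]\!]_\eta|\le p$ for all $\eta\ge0$.*
2. *There is $P\in\mathrm{Op}$ with $[\![F]\!]_\eta(z)=P(1/\eta,z)$ for all $\eta>0$.*
3. *If $F\in\mathrm{SExpr}$, then $[\![F]\!]_\eta\to[\![F]\!]$ almost everywhere as $\eta\searrow0$.*

**Unbiasedness.** Define the smoothed objective and its gradient estimator by

$$g_\eta(\theta):=\mathbb E\big[[\![F]\!]_\eta(\phi_\theta(s))\big],\qquad X_\eta(\theta,s):=\nabla_\theta\,[\![F]\!]_\eta(\phi_\theta(s)).$$

Fix $\eta>0$. By Lemma 3.1(2), each $\theta$-derivative of the integrand is bounded by a polynomial in $s$, locally uniformly in $\theta$. Since $\mathcal D$ has all moments, we may differentiate under the expectation. Thus $g_\eta$ is smooth near $\Theta$, and

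$$\mathbb E[X_\eta(\theta,s)]=\nabla g_\eta(\theta).\tag{2}$$

## 4 DIAGONALISATION SGD

Fix $\theta_1\in\Theta$ and step sizes $\gamma_k>0$. With independent samples $s_k\sim\mathcal D$, consider

$$\theta_{k+1}:=\theta_k-\gamma_k\,Y_k(\theta_k,s_k).\tag{3}$$

A run that leaves $\Theta$ is held constant from then on. DSGD is the case $Y_k=X_{\eta_k}$, for a given sequence $\eta_k>0$.

The second moments of the estimators will be bounded by numbers $V_k\in[0,\infty)$, of which we require

$$\sum_{k=1}^\infty\gamma_k=\infty,\qquad\sum_{k=1}^M\gamma_k^2V_k=o\Big(\sum_{k=1}^M\gamma_k\Big)\quad(M\to\infty).\tag{4}$$

**Proposition 4.1 (Descent).** *Let the $Y_k$ be measurable, let each $h_k$ be a $C^2$ function near $\Theta$, and assume (4). Suppose that*

- *(H1) $\mathbb E[Y_k(\theta,s)]=\nabla h_k(\theta)$ on $\Theta$;*
- *(H2) $\nabla h_k$ converges uniformly on $\Theta$ to a vector field $b$;*
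- *(H3) $\mathbb E\|Y_k(\theta,s)\|^2\le V_k$ on $\Theta$ for all large $k$.*

*Then, almost surely, the run (3) leaves $\Theta$ or satisfies $\liminf_k\|b(\theta_k)\|=0$.*

The proof is in Appendix B. Where $\|b\|\ge\delta$, all late gradients $\nabla h_k$ point in nearly the same direction. Hence all late steps push down one and the same bounded function $h_j$, which cannot go on for ever. The Hessian of $h_j$ may be large, but this is harmless because $j$ is fixed.

## 5 ESTABLISHING PRE-CONDITIONS

For $h_k=g_{\eta_k}$, condition (H1) is (2). The other two conditions both use the next lemma, proved in Appendix C. Let $\mathcal D_\theta$ denote the density of $\phi_\theta(s)$.

**Lemma 5.1 (Majorant).** *For every $N$ there is a constant $C$ such that, for all $s\in\mathbb S$ and $z=\phi_\theta(s)$,*

$$\mathcal D_\theta(z)\,\|\partial_\theta\phi_\theta(s)\|^2\le C\,w_N(z)\qquad(\theta\in\Theta),\tag{5}$$

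$$\|\nabla_\theta\mathcal D_\theta(z)\|\le C\,w_N(z)\qquad(\theta\in\operatorname{int}\Theta).\tag{6}$$

*The gradient in (6) is taken with $z$ fixed.*

### 5.1 Uniform Convergence of Gradients

In the formula $g_\eta(\theta)=\int_{\mathbb S}[\![F]\!]_\eta\,\mathcal D_\theta\,dz$, only the density depends on $\theta$. So (H2) follows from (6) by dominated convergence (Appendix C.1).

**Proposition 5.2 (Uniform Convergence).** *If $F\in\mathrm{SExpr}$, then $g$ is continuously differentiable, and $\nabla g_\eta\to\nabla g$ uniformly on $\Theta$ as $\eta\searrow0$.*

### 5.2 Bounding the Variance

Example 1.1 shows the idea. Since $(\sigma')^2\le\sigma'=\zeta''$, the squared derivative of $\sigma(z/\eta)$ is at most the second derivative of $\zeta(z/\eta)$. Therefore

$$\mathbb E[X_\eta^2]\le\int\frac{d^2}{dz^2}\big[\zeta(z/\eta)\big]\,\mathcal N(z-\theta)\,dz=\int\zeta(z/\eta)\,\mathcal N''(z-\theta)\,dz=O(\eta^{-1}).$$

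Two derivatives have cost only one power of $\eta$, because $\zeta$ grows linearly.

To iterate this, let $\Delta$ be the Laplacian and put, for smooth $u:\mathbb R^n\to\mathbb R$,

$$Q(u):=\|\nabla u\|^2+|\Delta u|.$$

**Lemma 5.3 (Softplus Inequality).** *Every smooth $v:\mathbb R^n\to\mathbb R$ satisfies*

$$Q(\sigma\circ v)\le\Delta(\zeta\circ v)+|\Delta v|.$$

*Proof.* Put $t=|1-2\sigma|\le1$. Then $\sigma'=(1-t^2)/4\le1-t$ and $|\sigma''|=t\sigma'$, so $(\sigma')^2+|\sigma''|\le\sigma'$. Also $\sigma'\le1-\sigma$. With $\sigma,\sigma',\sigma''$ evaluated at $v$, the chain rule gives

$$\begin{aligned}
Q(\sigma\circ v)&\le\big((\sigma')^2+|\sigma''|\big)\|\nabla v\|^2+\sigma'|\Delta v|\\
&\le\sigma'\|\nabla v\|^2+(1-\sigma)|\Delta v|\\
&\le\sigma'\|\nabla v\|^2+\sigma\,\Delta v+|\Delta v|.
\end{aligned}$$

The first two terms of the last line add up to $\Delta(\zeta\circ v)$. ∎

For $v=[\![G]\!]_\eta/\eta$, the first term on the right of the lemma has weighted integral $O(\eta^{-1})$, whatever the guard $G$. The second is at most $\eta^{-1}Q([\![G]\!]_\eta)$. Each level of nesting thus costs one factor $\eta^{-1}$, which gives (H3) (Appendix C.2).

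**Proposition 5.4 (Variance).** *For $F\in\mathrm{Expr}_\ell$ there is a constant $L$ such that*

$$\mathbb E\|X_\eta(\theta,s)\|^2\le L\,\eta^{-\ell}\qquad(\theta\in\Theta,\ 0<\eta\le1).$$

### 5.3 Concluding Correctness

**Theorem 5.5 (Correctness of DSGD; Wagner et al., 2024).** *Let $F\in\mathrm{Expr}_\ell\cap\mathrm{SExpr}$. Suppose that $\eta_k\to0$ and that (4) holds with $V_k=\eta_k^{-\ell}$. Then a run of DSGD almost surely satisfies*

$$\liminf_{k\to\infty}\|\nabla g(\theta_k)\|=0\qquad\text{or}\qquad\theta_k\notin\Theta\ \text{ for some }k.$$

*In particular, this holds for $\gamma_k\asymp1/k$ and $\eta_k\asymp k^{-1/\ell+\epsilon}$, whenever $\ell\ge1$ and $0<\epsilon<1/\ell$.*

*Proof.* Apply Proposition 4.1 with $Y_k=X_{\eta_k}$, $h_k=g_{\eta_k}$, $b=\nabla g$ and $V_k=L\eta_k^{-\ell}$. Its three conditions are (2), Proposition 5.2 and Proposition 5.4. For the particular schedule, $\eta_k\to0$, $\sum\gamma_k=\infty$, and $\gamma_k^2\eta_k^{-\ell}\asymp k^{-1-\ell\epsilon}$ is summable. ∎

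#### 5.3.1 Discussion

**Other Schedules.** Condition (4) is the relaxed condition that Wagner et al. (2024) mention after their theorem. It holds whenever $\sum\gamma_k=\infty$ and $\gamma_k\eta_k^{-\ell}\to0$.

**Range of $\epsilon$.** For $\epsilon\ge1/\ell$, the coefficients $\eta_k$ do not tend to zero. Appendix C.3 gives a counterexample for every such $\epsilon$, so Theorem 5.5 covers all values of $\epsilon>0$ for which the statement is true.

## 6 CONCLUDING REMARKS

The correctness of DSGD rests on two observations. The derivatives of a smoothed conditional are controlled by the Laplacian of a function of size $O(1/\eta)$, up to a term inherited from its guard. And once the gradients converge uniformly, one fixed smoothing serves as a Lyapunov function for all later steps.

**Limitations and Future Directions.** Like the original result, the theorem gives no rate and does not keep the iterates inside $\Theta$. A rate would require control of the right-hand side of (8) below. That depends on the measure of the set where the guards are close to zero, which safety alone does not quantify.

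## A Supplementary Materials for Section 3

*Proof of Lemma 3.1.* Parts 1 and 2 follow by induction on $F$. For part 1, primitives preserve polynomial bounds, and the value of a conditional lies between the values of its branches. For part 2, the right-hand side of (1) is built from $1/\eta$ and the smoothed subexpressions using functions in $\mathrm{Op}$.

For part 3, the zero sets of the finitely many atomic guards of $F$ are null, by Fubini's theorem. Fix $z$ outside their union. The value of a safe guard at $z$ is the value of one of its atomic guards, so it is non-zero. If $x_\eta\to x\ne0$, then $\sigma(x_\eta/\eta)$ tends to $0$ for $x<0$ and to $1$ for $x>0$. Since primitives are continuous, induction gives $[\![E]\!]_\eta(z)\to[\![E]\!](z)$ for every subexpression $E$ of $F$. ∎

## B Supplementary Materials for Section 4

*Proof of Proposition 4.1.* Fix $\delta>0$ and let $K=\{\theta\in\Theta:\|b(\theta)\|\ge\delta\}$. By (H2), $b$ is continuous and bounded, and $\langle\nabla h_j,\nabla h_k\rangle\to\|b\|^2$ uniformly as $j,k\to\infty$. Take any $j$ so large that, for all $k\ge j$, the bound in (H3) holds and $\langle\nabla h_j,\nabla h_k\rangle\ge\delta^2/2$ on $K$.

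Multiplying $h_j$ by a cut-off gives a compactly supported $C^2$ function $W$ on $\mathbb R^m$ that equals $h_j$ near $\Theta$. By Taylor's theorem there is a constant $C$ with

$$W(\theta+x)\le W(\theta)+\langle\nabla h_j(\theta),x\rangle+C\|x\|^2\qquad(\theta\in\Theta,\ x\in\mathbb R^m).\tag{7}$$

For $\theta\in K$ and $k\ge j$, conditions (H1) and (H3) therefore give

$$\mathbb E\big[W(\theta)-W(\theta-\gamma_kY_k(\theta,s))\big]\ge\tfrac12\delta^2\gamma_k-C\gamma_k^2V_k.$$

Let $E_k$ be the event that $\theta_j,\dots,\theta_k\in K$, and let $E_\infty=\bigcap_{k\ge j}E_k$. These events decrease, so the sum

$$\sum_{k=j}^M\mathbf 1_{E_k}\big(W(\theta_k)-W(\theta_{k+1})\big)$$

telescopes and is at most $2\sup|W|$. Take expectations. As $s_k$ is independent of $\theta_1,\dots,\theta_k$, we obtain

$$\tfrac12\delta^2\,\mathbb P(E_\infty)\sum_{k=j}^M\gamma_k\le2\sup|W|+C\sum_{k=j}^M\gamma_k^2V_k.$$

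Letting $M\to\infty$, condition (4) forces $\mathbb P(E_\infty)=0$.

A run that stays in $\Theta$ with $\liminf_k\|b(\theta_k)\|>0$ belongs to $E_\infty$ for some rational $\delta>0$ and all large $j$. Such runs thus lie in a countable union of null events. ∎

## C Supplementary Materials for Section 5

*Proof of Lemma 5.1.* By change of variables,

$$\mathcal D_\theta(z)=r(\theta,s),\qquad r(\theta,s):=\mathcal D(s)/|\det J|.$$

For $\theta\in\operatorname{int}\Theta$ and fixed $z$, the implicit function theorem applied to $\phi_\theta(s)=z$ gives $\partial s/\partial\theta_i=-J^{-1}\partial_{\theta_i}\phi$. Hence

$$\partial_{\theta_i}\mathcal D_\theta(z)=\partial_{\theta_i}r-\big\langle\nabla_sr,\ J^{-1}\partial_{\theta_i}\phi\big\rangle.$$

By Assumption 2.1(2)–(4), the function $1/|\det J|$ and its first derivatives are bounded by polynomials in $s$, uniformly on $\Theta$. So are $\partial_\theta\phi$ and, by Cramer's rule, $J^{-1}$. The left-hand sides of (5) and (6) are therefore at most $\mathcal D(s)+\|\nabla\mathcal D(s)\|$ times a fixed polynomial in $s$. This is $O(w_M(s))$ for every $M$.

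Finally, there are $c$ and $q$, independent of $\theta$, with $1+\|\phi_\theta(s)\|^2\le c\,(1+\|s\|^2)^q$. Thus $w_{qN}(s)\le c^Nw_N(z)$. ∎

### C.1 Supplementary Materials for Section 5.1

*Proof of Proposition 5.2.* Take $p$ from Lemma 3.1(1), and choose $N$ such that $p\,w_N$ is integrable. By (6), for every $\eta\ge0$ we may differentiate $\int_{\mathbb S}[\![F]\!]_\eta\,\mathcal D_\theta\,dz$ under the integral sign on $\operatorname{int}\Theta$. Hence $g$ is differentiable there, and

$$\sup_{\operatorname{int}\Theta}\|\nabla g_\eta-\nabla g\|\le C\int_{\mathbb R^n}\big|[\![F]\!]_\eta-[\![F]\!]\big|\,w_N\,dz.\tag{8}$$

The integrand is at most $2p\,w_N$ and tends to zero almost everywhere, by Lemma 3.1(3). So the integral tends to zero. For $\eta>0$ the gradients $\nabla g_\eta$ are continuous on $\Theta$. They therefore converge uniformly on all of $\Theta$, and the limit is the continuous extension of $\nabla g$. ∎

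### C.2 Supplementary Materials for Section 5.2

*Proof of Proposition 5.4.* Here $0<\eta\le1$, and constants do not depend on $\eta$ or $\theta$. Unmarked integrals are over $\mathbb R^n$. By the chain rule and (5), with $s=\phi_\theta^{-1}(z)$, we have for every $N$

$$\mathbb E\|X_\eta\|^2\le\int_{\mathbb S}\|\nabla[\![F]\!]_\eta(z)\|^2\,\|\partial_\theta\phi_\theta(s)\|^2\,\mathcal D_\theta(z)\,dz\le C\int Q([\![F]\!]_\eta)\,w_N.$$

It thus suffices to show that, for $F\in\mathrm{Expr}_\ell$, the family $u_\eta=[\![F]\!]_\eta$ satisfies

$$\int Q(u_\eta)\,w_N=O(\eta^{-\ell})\quad\text{for all sufficiently large }N.\tag{9}$$

We use induction on $F$, for all $\ell$ simultaneously.

*Variables.* Here $Q(z_j)=1$, and (9) is clear.

*Primitives.* Let $f\in\mathrm{Op}$ and $u=(u_1,\dots,u_k)$. Then

$$\nabla(f\circ u)=\sum_i\partial_if(u)\nabla u_i,\qquad\Delta(f\circ u)=\sum_{i,j}\partial_i\partial_jf(u)\,\langle\nabla u_i,\nabla u_j\rangle+\sum_i\partial_if(u)\,\Delta u_i,$$

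and consequently

$$Q(f\circ u)\le\big(\|\nabla f(u)\|^2+\|\nabla^2f(u)\|+\|\nabla f(u)\|\big)\sum_iQ(u_i).$$

Suppose that the $u_i$ have polynomial bounds independent of $\eta$, as smoothed expressions do by Lemma 3.1(1). Then so does the first factor, and it is absorbed by increasing $N$. Thus (9) passes from the $u_i$ to $f\circ u$.

*Conditionals.* Let $F$ have guard $G\in\mathrm{Expr}_{\ell-1}$ and branches $A,B\in\mathrm{Expr}_\ell$, and put $v=[\![G]\!]_\eta/\eta$. By (1), $[\![F]\!]_\eta$ is a polynomial in $[\![A]\!]_\eta$, $[\![B]\!]_\eta$ and the bounded function $\sigma\circ v$. By the previous case, it remains to prove (9) for $\sigma\circ v$.

By Lemma 3.1(2), $\zeta\circ v$ and its first two derivatives are bounded by polynomials in $z$ whose degrees do not depend on $\eta$. So for large $N$, Green's identity for $\zeta\circ v$ and $w_N$ has no boundary term at infinity. Together with Lemma 5.3, it gives

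$$\int Q(\sigma\circ v)\,w_N\le\int(\zeta\circ v)\,\Delta w_N+\frac1\eta\int\big|\Delta[\![G]\!]_\eta\big|\,w_N.$$

By Lemma 3.1(1), $0\le\zeta\circ v\le1+p/\eta$ for a fixed polynomial $p$, so the first term is $O(\eta^{-1})$. By the inductive hypothesis for $G$, the second is $O(\eta^{-1}\cdot\eta^{-(\ell-1)})$. Since $\ell\ge1$, both are $O(\eta^{-\ell})$. ∎

This completes the proof of Theorem 5.5.

### C.3 Supplementary Materials for Section 5.3

The two items below concern only the scope of the statement.

**Example C.1 (Failure for $\epsilon\ge1/\ell$).** Use the setting of Example 1.1 with $\theta_1=0$, $\gamma_k=1/k$ and $\eta_k=k^a$, where $a=\epsilon-1/\ell\ge0$.

- If $a>0$, take $F=H$. The $k$-th step has length at most $k^{-1-a}$, so every run stays in $\Theta=[-R,R]$ with $R=\sum_kk^{-1-a}$. On this interval $g'\ge\mathcal N(R)>0$.
- If $a=0$, take $F=H-\sigma(z)$ and $\Theta=[-1,1]$. Then $[\![F]\!]_1=0$, so $\theta_k=0$ for all $k$. However, $g'(0)\ge(2\pi)^{-1/2}-\frac14>0$.

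Both expressions are safe and lie in $\mathrm{Expr}_1\subseteq\mathrm{Expr}_\ell$.

**Remark C.2 (Other Conventions for $\Theta$).**

(a) Suppose that $\Theta$ is convex with non-empty interior, and that $\phi$ is given only on $\Theta$, with one-sided derivatives at the boundary. Values outside $\Theta$ were used only to obtain a bounded $W$ satisfying (7). Instead, let $C>0$ bound the Hessian of $h_j$ on $\Theta$. Put $W=h_j$ on $\Theta$ and $W=\min h_j-\max\|\nabla h_j\|^2/(4C)$ elsewhere. Then (7) holds by Taylor's theorem if $\theta+x\in\Theta$, and by completing the square otherwise.

(b) Suppose that $\Theta$ is an arbitrary compact set, that Assumption 2.1(3) holds near $\Theta$, and that Assumption 2.1(4) holds only on $\Theta$. Fix $\theta\in\Theta$ and $\eta\ge0$. For a small increment $x$, put $R=\|x\|^{-a}$. Since $\nabla_\theta\det J$ is polynomially bounded, a small fixed $a>0$ keeps $|\det J|$ uniformly bounded below on $[\theta,\theta+x]\times\{\|s\|\le2R\}$.

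Replace $\mathcal D(s)$ by $\mathcal D(s)\chi(s/R)$, where the smooth cut-off $\chi$ equals $1$ on the unit ball and $0$ outside the ball of radius $2$. By rapid decay, this changes $g_\eta$ by $o(\|x\|)$, where $g_0=g$. The proof of (6) applies to the truncated density along the segment, with constants independent of $R$. For each fixed $z$, its $\theta$-gradient on the segment tends to $\nabla_\theta\mathcal D_\theta(z)$ as $x\to0$. Integrating along the segment and using dominated convergence shows that $g_\eta$ is differentiable at $\theta$, with gradient $\int_{\mathbb S}[\![F]\!]_\eta\nabla_\theta\mathcal D_\theta\,dz$. So the bound (8) holds on all of $\Theta$, and the rest of the proof is unchanged.
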